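# Robust vertex centdian location on trees with interval edge lengths in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minmax regret vertex centdian problem on a tree with $n$ vertices, interval edge lengths and known non-negative vertex weights. The best bound stated so far is $O(n^3\log n)$, under a monotonicity assumption on the weights. We solve the problem exactly in $O(n\log^3 n)$ deterministic time, and in $O(n\log^2 n)$ expected time by a randomized algorithm that is always correct. No monotonicity is needed, and the center and median terms may use different weights. We also prove an $\Omega(n\log n)$ lower bound in the algebraic computation tree model, which holds even if only one edge is uncertain.

**Keywords** Minmax regret · Robust optimization · Centdian location problem · Tree networks · Parametric search

## 1 Introduction

A median of a network minimizes the total weighted distance to the clients, and a center minimizes the largest weighted distance. The centdian problem of Halpern (1976) balances the two goals by minimizing a combination of them. If a client may have different weights in the two terms, the problem is called double weighted. Tamir et al. (1998) gave a polynomial algorithm for locating $p$ facilities on a tree in this model.

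Often the data of a network are known only to lie in intervals. The minmax regret criterion then asks for a location whose largest loss, compared with the best location for the realized data, is as small as possible. Averbakh (2003) showed that with interval edge lengths the resulting center and median problems are NP-hard on general graphs. On trees, Chen and Lin (1998) solved the median problem in polynomial time. Averbakh and Berman (2000) solved the weighted center problem on trees in $O(n^6)$ time, and Burkard and Dollani (2002) obtained $O(n^3\log n)$ time for interval edge lengths. When only the vertex weights are uncertain, near-linear algorithms are known for the center and the median of a tree (Brodal et al., 2008; Yu et al., 2008).

For the centdian objective, Conde (2008) gave an $O(n^3\log n)$ algorithm on trees with interval vertex weights and known edge lengths. The work closest to ours is by Seyyedi Ghomi and Baroughi (2024), who introduced the robust vertex centdian problem on trees with interval edge lengths and stated an $O(n^3\log n)$ bound. They use the same weights in both terms and assume that these weights are non-decreasing in a particular numbering of the tree. We know of no later improvement.

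In this paper we solve that problem, for arbitrary known non-negative center and median weights, in $O(n\log^3 n)$ deterministic time and in $O(n\log^2 n)$ expected time. The second bound is within a factor $O(\log n)$ of optimal for algebraic computation trees. The scenarios listed by Seyyedi Ghomi and Baroughi give every edge an end value of its interval. Example 2.1 shows that such scenarios do not suffice in general, so our proofs do not use their lemmas.

Following Averbakh and Berman (2000), we split the regret according to the client that determines the center term. The new part is an $O(\log^2 n)$ time evaluation of the regret for one location and one client. We confine the competing location to three paths, let it move continuously along each of them, and round the optimum of the resulting concave program. The general tools are centroid search (Kariv & Hakimi, 1979), parametric search (Megiddo, 1979), fractional cascading (Chazelle & Guibas, 1986), top trees (Alstrup et al., 2005) and the sampling method of Clarkson (1995).

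Section 2 states the problem and Sect. 3 describes its worst case scenarios. The algorithms are given in Sect. 4 and the lower bound in Sect. 5. Section 6 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $n\ge2$ vertices. Each vertex $v$ has a center weight $u_v\ge0$ and a median weight $w_v\ge0$. Each edge $e$ has an interval $[l^-(e),l^+(e)]$ with $l^-(e)\ge0$. A *scenario* $s$ chooses a length $l^s(e)$ in every interval, and $S$ is the set of scenarios.

We write $P[x,y]$ for the path between $x$ and $y$ and $d^s(x,y)$ for its length under $s$. The scenarios of all lower bounds and of all upper bounds are $s^-$ and $s^+$, with distances $d^-$ and $d^+$. For a subtree $Y$, let $Y(v)$ be the vertex of $Y$ reached from $v$ by the fewest edges. Put

$$f_c(x,s)=\max_{v\in V}u_vd^s(x,v),\qquad f_m(x,s)=\sum_{v\in V}w_vd^s(x,v),\qquad f=f_c+f_m .$$

The *robust vertex centdian problem* is to find $x\in V$ minimizing

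$$R(x)=\max_{s\in S}\,\max_{y\in V}\,[f(x,s)-f(y,s)]. \tag{1}$$

Seyyedi Ghomi and Baroughi (2024) consider $u=w$. Convex combinations of $f_c$ and $f_m$ are obtained by scaling the weights. Arithmetic operations and comparisons of real numbers take unit time.

**Example 2.1** Take the path $v_1v_2v_3$ with $u=w=(1,1,2)$. The edge $v_1v_2$ has length $4$, and $v_2v_3$ has length $l\in[0,5]$. The values of $f$ at the three vertices are

$$20+4l,\qquad \max\{4,2l\}+4+2l,\qquad 8+3l .$$

Thus $v_1$ is never optimal, and $f(v_3,s)-f(v_2,s)=\min\{l,4-l\}$. The vertex $v_3$ has regret zero for both end values of $l$. Nevertheless $R(v_3)=2$, attained at $l=2$, while $R(v_2)=1$. Restricting attention to end values therefore selects the wrong vertex.

Let $W(Y)$ be the total median weight of $Y$, let $W=W(T)$, and let $T_e^y$ be the component of $T-e$ containing $y$. Counting edge by edge gives

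$$f_m(x,s)-f_m(y,s)=\sum_{e\in P[x,y]}\bigl(2W(T_e^y)-W\bigr)\,l^s(e). \tag{2}$$

A *weighted centroid* is a vertex whose removal leaves only components with at most half of the total weight. One can be found in $O(n)$ time (Goldman, 1971).

For a client $a\in V$ define

$$g_a(x,y,s)=u_ad^s(x,a)+f_m(x,s)-f(y,s),$$

$$G_a(x,y)=\max_{s\in S}g_a(x,y,s),\qquad R_a(x)=\max_{y\in V}G_a(x,y).$$

Then $R(x)=\max_aR_a(x)$.

**Lemma 2.2** *For each $a$ there is a vertex $m_a$, computable in $O(n)$ time, such that $R_a(x)\le R_a(x')$ whenever $x\in P[m_a,x']$. In particular, every non-empty set of the form $\{x:R_a(x)\le\alpha\}$ or $\{x:R_a(x)<\alpha\}$ is a subtree.*

**Proof** The function $u_ad^s(\cdot,a)+f_m(\cdot,s)$ is the median function obtained by adding $u_a$ to $w_a$. Let $m_a$ be a weighted centroid for these weights. By (2), this function does not decrease along a path leaving $m_a$, whatever $s$ is. Subtract $f(y,s)$ and maximize over $y$ and $s$. □

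## 3 Worst case scenarios

Throughout this section the location $x$ and the client $a$ are fixed.

### 3.1 Position of the competing vertex

Let $m$ be a weighted centroid for $w$, and let $c$ be a vertex minimizing $f_c(\cdot,s^-)$.

**Lemma 3.1** *The maximum of $G_a(x,\cdot)$ is attained on $P[x,a]\cup P[x,m]\cup P[x,c]$.*

**Proof** Among the maximizers $(y,s)$ of $g_a(x,\cdot,\cdot)$ choose one for which $P[x,y]$ has the fewest edges. Suppose that $y$ lies on none of the three paths. Let $e=y'y$ be the last edge of $P[x,y]$. Then $T_e^y$ contains none of $x,a,m,c$, and so $2W(T_e^y)\le W$.

Give $e$ and all edges of $T_e^y$ their lower bounds. This does not change $d^s(x,a)$ and does not increase $f_c(y,s)$. By (2), it does not decrease $f_m(x,s)-f_m(y,s)$. Hence we may assume that $s$ already has these lengths.

By (2), $f_m(y',s)\le f_m(y,s)$. The choice of $y$ therefore forces $f_c(y',s)>f_c(y,s)$. A vertex $v$ attaining $f_c(y',s)$ must then lie in $T_e^y$. Since $c\notin T_e^y$,

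$$f_c(c,s^-)\ge u_vd^-(y',v)=f_c(y',s)>f_c(y,s)\ge f_c(y,s^-).$$

This contradicts the choice of $c$. □

### 3.2 A concave program on a path

Fix a vertex $q$ and write $P=P[x,q]=(p_0,\dots,p_N)$, where $p_0=x$ and $N\ge0$. Let $z=P(a)=p_\zeta$, and put

$$L_k=d^-(x,p_k),\qquad U_k=d^+(x,p_k),\qquad W_k=\sum_{v:\,P(v)=p_k}w_v .$$

Define $r_v(t)=t/u_v$ if $u_v>0$, and $r_v(t)=\sum_{e}l^+(e)$ if $u_v=0$. Each $r_v$ is affine and non-decreasing. For $t\ge0$,

$$f_c(y,s)\le t\iff d^s(y,v)\le r_v(t)\ \text{ for all }v\in V. \tag{3}$$

For a subtree $Y$, a vertex $o\in Y$ and a sign $\sigma\in\{-,+\}$, let

$$A^\sigma(Y,o;t)=\min_{v\in V}\bigl\{r_v(t)-d^-(v,Y(v))+d^\sigma(Y(v),o)\bigr\}. \tag{4}$$

Finally, put

$$\rho_k(t)=\min_{v:\,P(v)=p_k}\{r_v(t)-d^-(v,p_k)\},\qquad \beta(t)=A^+(P\cup P[z,a],a;t).$$

The *path program* for $q$ has real variables $X_0,\dots,X_N,D,h$ and $t\ge0$. It maximizes

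$$u_a(X_\zeta+h)+\sum_{k=0}^NW_k\bigl(X_k-|X_k-D|\bigr)-t \tag{5}$$

subject to

$$X_0=0,\qquad L_k-L_{k-1}\le X_k-X_{k-1}\le U_k-U_{k-1}\quad(1\le k\le N), \tag{6}$$

$$|X_k-D|\le\rho_k(t)\quad(0\le k\le N), \tag{7}$$

$$d^-(z,a)\le h\le d^+(z,a),\qquad h+|X_\zeta-D|\le\beta(t). \tag{8}$$

Here $X_k$ and $D$ represent the distances from $x$ to $p_k$ and to the competing location, and $h$ represents the length of $P[z,a]$. The feasible set is a polyhedron. The objective is concave, piecewise linear and at most a constant minus $t$. Thus all maxima below are attained.

**Lemma 3.2** *For each $k$, the optimum of the path program with the additional constraint $X_k=D$ equals $G_a(x,p_k)$.*

**Proof** Let $Y=P\cup P[z,a]$. Given a scenario $s$, put $X_j=d^s(x,p_j)$, $D=X_k$, $h=d^s(z,a)$ and $t=f_c(p_k,s)$. Then (6) and the bounds on $h$ hold, and (7) follows from (3). For every $v$, with $b=Y(v)$, we have

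$$h+|X_\zeta-D|=d^s(p_k,a)\le d^s(p_k,b)+d^+(b,a)\le r_v(t)-d^-(v,b)+d^+(b,a).$$

So (8) holds. The value of (5) is $g_a(x,p_k,s)$.

Conversely, take a feasible solution with $X_k=D$ and construct $s$ as follows. Give $p_{j-1}p_j$ the length $X_j-X_{j-1}$, and give all other edges their lower bounds. Then raise the edges of $P[z,a]$ towards their upper bounds one at a time, starting at $a$, until this path has length $h$. For $b\in P[z,a]$ we obtain

$$d^s(z,b)=\max\{d^-(z,b),\ h-d^+(b,a)\}. \tag{9}$$

We check that $d^s(p_k,v)\le r_v(t)$ for every $v$. If $P(v)=p_j\ne z$, then $d^s(p_k,v)=|X_j-D|+d^-(p_j,v)$ and (7) applies. If $P(v)=z$, then $b=Y(v)$ lies on $P[z,a]$ and

$$d^s(p_k,v)=|X_\zeta-D|+d^s(z,b)+d^-(b,v).$$

This is at most $r_v(t)$, by (7) if the first term attains the maximum in (9), and by (8) otherwise. Hence $f_c(p_k,s)\le t$, and $g_a(x,p_k,s)$ is at least the value of (5). □

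Imposing $X_N=D$ is the same as replacing $\rho_N$ by $\min\{\rho_N,0\}$. We call the result the *pinned program* for $q$. Its optimum is $G_a(x,q)$.

The next lemma recovers the best vertex of $P$ from the path program.

**Lemma 3.3** *Take an optimal solution of the path program, and let $j$ be the number of indices $k$ with $X_k<D$. Then $G_a(x,\cdot)$ attains its maximum over $P$ at $p_{j-1}$ or $p_j$, where an index outside $\{0,\dots,N\}$ is ignored.*

**Proof** By (6), every feasible sequence $X$ is non-decreasing. Let $k>j$. By Lemma 3.2 there is a feasible solution with $X_k=D$ and value $G_a(x,p_k)$. It has $X_j-D\le0$, whereas the given optimal solution has $X_j-D\ge0$. Some convex combination of the two solutions therefore has $X_j=D$. It is feasible, and by concavity its value is at least $G_a(x,p_k)$. Lemma 3.2 gives $G_a(x,p_j)\ge G_a(x,p_k)$.

For $k<j-1$, apply the same argument to $X_{j-1}-D$. □

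### 3.3 Elimination of the edge lengths

The following applies to both the path program and the pinned program. Fix $t\ge0$ and omit it from the notation. Let $\delta(j,k)=U_k-U_j$ for $j\le k$, and $\delta(j,k)=L_k-L_j$ for $j\ge k$. Define

$$\lambda=\max_k(L_k-\rho_k),\qquad \mu^-=\min_k(L_k+\rho_k),\qquad \mu^+=\min_k(U_k+\rho_k),$$

$$\gamma_k=\min_j\{\rho_j+\delta(j,k)\},\qquad \gamma=\gamma_\zeta,$$

and

$$H(D)=\min\bigl\{U_\zeta+d^+(z,a),\ \ D+\min\{\gamma+d^+(z,a),\,\beta,\,\beta+2\gamma\},\ \ \beta+2U_\zeta-D\bigr\},$$

$$\Phi(D)=u_aH(D)-WD+2\sum_{k=0}^NW_k\min\{U_k,\ D,\ D+L_k-\lambda\}. \tag{10}$$

**Lemma 3.4** *The pair $(t,D)$ extends to a feasible solution if and only if*

$$\lambda\le\mu^-\qquad\text{and}\qquad\lambda\le D\le\mu^+. \tag{11}$$

*In that case the best extension has value $\Phi(D)-t$. This value is attained with $\hat X_k=\min\{U_k,D+\gamma_k\}$, and*

$$\min\{\hat X_k,D\}=\min\{U_k,\ D,\ D+L_k-\lambda\}. \tag{12}$$

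**Proof** *Necessity.* Let $X$ satisfy (6) and (7). Then $L_k\le X_k\le U_k$, so $L_k-\rho_k\le D\le U_k+\rho_k$ for all $k$. Also $L_k-L_j\le|X_k-X_j|\le\rho_k+\rho_j$ for all $j,k$. These inequalities are (11). Moreover,

$$X_k\le X_j+\delta(j,k)\le D+\rho_j+\delta(j,k)$$

for all $j$, and hence $X_k\le\hat X_k$.

*Sufficiency.* Assume (11). The sequence $k\mapsto U_k$ and each sequence $k\mapsto D+\rho_j+\delta(j,k)$ satisfy the bounds on increments in (6). Their pointwise minimum $\hat X$ does too. Since $\gamma_0=-\lambda$, we have $\hat X_0=\min\{0,D-\lambda\}=0$.

Taking $j=k$ gives $\hat X_k\le D+\rho_k$. In the other direction, $D\le\mu^+$ gives $U_k\ge D-\rho_k$, and $\lambda\le\mu^-$ gives

$$\rho_j+\delta(j,k)\ge\rho_j+L_k-L_j\ge-\rho_k .$$

So $\hat X_k\ge D-\rho_k$. Thus $\hat X$ is the componentwise greatest solution of (6) and (7).

Next, every solution $X$ of (6) and (7) satisfies (8) with $h=d^-(z,a)$. To see this, consider the term of a vertex $v$ in $\beta$. If $P(v)=z$, the term is at least

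$$r_v-d^-(v,z)+d^-(z,a)\ge\rho_\zeta+h\ge|X_\zeta-D|+h .$$

If $P(v)=p_k\ne z$, it is at least

$$\rho_k+|U_k-U_\zeta|+h\ge|X_k-D|+|X_k-X_\zeta|+h\ge|X_\zeta-D|+h .$$

*Value.* For a given $X$, it is therefore best to take $h=\min\{d^+(z,a),\,\beta-|X_\zeta-D|\}$. Then

$$X_\zeta+h=\min\{X_\zeta+d^+(z,a),\ \beta+D,\ \beta+2X_\zeta-D\}.$$

This expression is non-decreasing in $X_\zeta$, and $X_k-|X_k-D|=2\min\{X_k,D\}-D$ is non-decreasing in $X_k$. Hence $\hat X$ is optimal. Substituting $\hat X_\zeta=\min\{U_\zeta,D+\gamma\}$ gives $\hat X_\zeta+h=H(D)$.

Finally, compare $\gamma_k$ with $L_k-\lambda=\min_j\{\rho_j+L_k-L_j\}$. The terms with $j\ge k$ agree. The terms with $j<k$ are non-negative in both minima, because $\rho_j\ge0$ by (7). So $\min\{0,\gamma_k\}=\min\{0,L_k-\lambda\}$. This proves (12), and the value is $\Phi(D)-t$. □

**Corollary 3.5** *Every vertex $x$ has a worst case scenario in which at most two edge lengths lie strictly inside their intervals.*

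**Proof** Choose $a$ and $q$ with $R(x)=G_a(x,q)$, and take an optimal solution of the pinned program with $X=\hat X$. In this program $L_N\le\lambda\le\mu^-\le L_N$ and $\hat X_k\le\hat X_N=D$. By (12),

$$\hat X_k-L_k=\min\{U_k-L_k,\ D-L_N\}.$$

Thus the edges of $P$ are raised one at a time, starting at $x$. The scenario constructed in Lemma 3.2 attains $R(x)$. It has at most one interior length on $P$, at most one on $P[z,a]$, and none elsewhere. □

## 4 Algorithms for the robust centdian problem

### 4.1 Preprocessing

We compute $m$, and we compute $c$ in $O(n\log n)$ time (Kariv & Hakimi, 1979). We root $T$ and compute its subtree weights, the distances from the root under $s^\pm$, and, by (2), all values $f_m(v,s^\pm)$.

After linear preprocessing, lowest common ancestors and level ancestors can be found in constant time (Bender & Farach-Colton, 2000, 2004). This gives $Y(v)$ in constant time for any subtree $Y$ spanned by at most three vertices. For any $x,q,j$ it also gives, in constant time,

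$$p_j,\quad L_j,\quad U_j,\quad \sum_{k\le j}W_k,\quad \sum_{k\le j}W_kU_k,\quad \sum_{k\le j}W_kL_k. \tag{13}$$

Indeed, the first sum is the weight of one side of the edge $p_jp_{j+1}$, or $W$ if $j=N$. The second follows from

$$f_m(x,s^+)-f_m(p_j,s^+)=2\sum_{k\le j}W_kU_k+2U_j\sum_{k>j}W_k-WU_j,$$

and the third from the same identity for $s^-$.

Call a procedure with a real argument $t$ *linear* if it uses $t$ only to test the signs of affine functions of $t$ and to return the value of such a function. The coefficients may depend on the other data and on the outcomes of earlier tests.

**Lemma 4.1** *After $O(n\log n)$ preprocessing, a linear procedure computes $A^\sigma(Y,o;t)$ in $O(\log n)$ time whenever $Y$ is spanned by $o$ and at most two other given vertices.*

**Proof** We use two known structures.

* A *cluster* is a subtree with at least one edge and at most two boundary vertices, that is, vertices incident with an edge outside it. A *top tree* is a binary tree of clusters whose root is $T$, whose leaves are the single edges, and in which the children of a cluster partition its edges. A top tree of height $O(\log n)$ can be built in $O(n\log n)$ time (Alstrup et al., 2005).
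* Suppose that the nodes of a binary tree carry sorted lists, and that the total size is $\Lambda$. After $O(\Lambda)$ preprocessing, *fractional cascading* locates a number in the lists of any $k$ nodes forming a connected set in $O(k+\log\Lambda)$ time. It only compares that number with stored ones (Chazelle & Guibas, 1986).

Build a top tree. The *ports* of a cluster are its boundary vertices, except that both ends of a single edge count as ports. For each cluster $K$, each sign $\sigma$ and each ordered pair $b,b'$ of ports, possibly equal, store the lower envelope

$$A_K^\sigma(b,b';t)=\min_{v\in K}\{r_v(t)-d^-(v,Z(v))+d^\sigma(Z(v),b)\},\qquad Z=P[b,b'].$$

The slopes of the $r_v$ can be sorted by merging the lists of the children. Hence the at most eight envelopes of $K$ take $O(|K|)$ time, and all envelopes take $O(n\log n)$ time. Merge the breakpoints of the envelopes of $K$ into one list, record the active lines between consecutive breakpoints, and apply fractional cascading.

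For a query, call the given vertices *terminals*. Choose an edge at each terminal, and mark these leaves of the top tree and their ancestors. The *pieces* are the marked leaves and the unmarked children of marked nodes. There are $O(\log n)$ pieces, and they partition $E$.

For a piece $K$ and a terminal $b$, the vertex $K(b)$ is a port. This is clear if $b\notin K$ or $K$ is a single edge. Otherwise the edge chosen at $b$ lies outside $K$, so $b$ is a boundary vertex. The edges of $Y$ in $K$ are those spanned by the vertices $K(b)$. They therefore form a path $P[o_K,o'_K]$ between ports, possibly without edges, where $o_K=K(o)$. Both ends are found in constant time.

Give an edge $e$ the cost $l^\sigma(e)$ if it belongs to $Y$, and $-l^-(e)$ otherwise. The term of $v$ in (4) is $r_v(t)$ plus the cost of $P[o,v]$. For $v\in K$ this path passes through $o_K$. Hence

$$A^\sigma(Y,o;t)=\min_{\text{pieces }K}\bigl\{A_K^\sigma(o_K,o'_K;t)-d^-(o_K,Y(o_K))+d^\sigma(Y(o_K),o)\bigr\}.$$

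The pieces and the marked nodes form a connected set of size $O(\log n)$. So all active lines, and then this minimum, are found in $O(\log n)$ time by a linear procedure. □

### 4.2 The regret for one location and one client

For a path program or a pinned program, let $\Psi(t)$ be the optimum when $t$ is fixed.

**Lemma 4.2** *After the preprocessing, a linear procedure decides in $O(\log n)$ time whether $t$ is feasible. If it is, the procedure finds $\Psi(t)$, $\lambda$ and an optimal $D$.*

**Proof** Reject $t<0$. For the path program, the definitions give

$$\lambda=-A^-(\{x\},x;t),\qquad \mu^\pm=A^\pm(P,x;t),\qquad \gamma=A^+(P[x,z],z;t).$$

These numbers and $\beta$ are obtained from Lemma 4.1. For the pinned program, replace $\lambda,\mu^-,\mu^+,\gamma$ by

$$\max\{\lambda,L_N\},\qquad\min\{\mu^-,L_N\},\qquad\min\{\mu^+,U_N\},\qquad\min\{\gamma,L_\zeta-L_N\}.$$

Since $\mu^-\le\mu^+$, Lemma 3.4 shows that $t$ is feasible exactly when $\lambda\le\mu^-$. It remains to maximize $\Phi$ on $[\lambda,\mu^+]$.

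Put $B_k=\max\{U_k,\,U_k-L_k+\lambda\}$. This sequence is non-decreasing, and

$$\min\{U_k,D,D+L_k-\lambda\}=U_k+\min\{0,D-B_k\}. \tag{14}$$

The indices with $B_k<D$ form a prefix, and so do those with $L_k<\lambda$. Two binary searches and the sums (13) therefore evaluate $\Phi(D)$ in $O(\log n)$ time.

Split $[\lambda,\mu^+]$ at the crossing points of the three affine functions defining $H$. On each of the at most four resulting intervals, $H$ has a constant slope $\omega\in\{-1,0,1\}$. Within such an interval, (14) shows that the slope of $\Phi$ between $B_j$ and $B_{j+1}$ is

$$\omega u_a+W-2\sum_{k\le j}W_k ,$$

where $B_{-1}=-\infty$ and $B_{N+1}=\infty$. By binary search, find the first $j\ge0$ for which this number is non-positive, if there is one. The maximum on the interval is attained at an endpoint, or at $B_j$ if that point lies in the interval. So only $O(1)$ values of $\Phi$ are needed.

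In all these steps, quantities depending on $t$ are only added, compared, or multiplied by numbers that do not involve $t$. The procedure is thus linear. □

**Lemma 4.3** *After the preprocessing, $R_a(x)$ can be computed in $O(\log^2n)$ time for any $a$ and $x$.*

**Proof** We first solve one path or pinned program by parametric search (Megiddo, 1979). The functions $\rho_k$ and $\beta$ are non-decreasing, so the feasible values of $t$ form a closed half-line. On it, $\Psi$ is concave and piecewise linear and tends to $-\infty$. Let $t^*$ be its least maximizer.

Given $\tau$, we can run the procedure of Lemma 4.2 at $\tau\pm\varepsilon$ for an infinitesimal $\varepsilon>0$. The sign of $\alpha t+\alpha'$ is then the lexicographic sign of $(\alpha\tau+\alpha',\pm\alpha)$. The run either reports infeasibility or gives the slope of $\Psi$. Now $\tau<t^*$ holds exactly when $\tau+\varepsilon$ is infeasible or has positive slope. Likewise, $\tau\le t^*$ holds exactly when $\tau-\varepsilon$ is infeasible or has positive slope. So $\tau$ can be compared with $t^*$ in $O(\log n)$ time.

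Simulate the procedure at the unknown value $t^*$. Resolve each sign test of a non-constant affine function by comparing its root with $t^*$, and stop if they are equal. Equality must occur. Otherwise the procedure would follow the same steps throughout a neighborhood of $t^*$, and $\Psi$ would be defined and affine there. This is impossible at a least maximizer. There are $O(\log n)$ tests, so we find $t^*$ in $O(\log^2n)$ time. One more run gives the optimum, $D$ and $\lambda$.

Now solve the path program for each $q\in\{a,m,c\}$. By (12), $\hat X_k<D$ holds exactly when $U_k<D$ or $L_k<\lambda$. A binary search therefore finds the index $j$ of Lemma 3.3. This leaves at most six vertices $y$, and we compute $G_a(x,y)$ for each of them from its pinned program. By Lemmas 3.1 and 3.3, the largest value is $R_a(x)$. □

### 4.3 Finding a robust vertex

For a non-empty set $I$ of clients put $R_I(x)=\max_{a\in I}R_a(x)$ and $R_I^*=\min_xR_I(x)$. By Lemma 2.2, the minimizers of $R_I$ form a subtree. Let $x_I$ be its vertex nearest to the root of $T$. Then $x_I$ is an ancestor of every other minimizer.

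**Lemma 4.4** *$R_I^*$ and $x_I$ can be computed in $O(|I|\log^3n+n\log n)$ time.*

**Proof** Maintain a subtree $T'$, initially $T$. Choose $x\in T'$ such that each component of $T'-x$ has at most half of the vertices of $T'$. By Lemma 4.3, compute $R_I(x)$ and a client $a$ attaining it. Then compute $m_a$. Every $x'$ with $x\in P[m_a,x']$ satisfies

$$R_I(x')\ge R_a(x')\ge R_a(x)=R_I(x).$$

Record $x$ and discard all such $x'$. What remains of $T'$ is empty or is one component of $T'-x$. After $O(\log n)$ steps nothing remains, and the best recorded vertex is a minimizer.

A binary search on the path from this vertex to the root then finds $x_I$. Each step of either search takes $O(|I|\log^2n+n)$ time. □

**Theorem 4.5** *On a tree with $n$ vertices, interval edge lengths and arbitrary known non-negative center and median weights, the robust vertex centdian problem can be solved*

1. *deterministically in $O(n\log^3n)$ time;*
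2. *in $O(n\log^2n)$ expected time by a randomized algorithm that is always correct.*

*Both algorithms use $O(n\log n)$ space. They also return the optimal regret and a worst case scenario for the chosen vertex.*

**Proof** Part 1 is Lemma 4.4 with $I=V$.

For part 2 we adapt the method of Clarkson (1995). A *trial* starts with a set $I$ formed by $\lceil\sqrt n\ln(2n)\rceil$ independent uniform draws from $V$. It repeats the following round.

1. Compute $x_I$ and $R_I^*$ by Lemma 4.4.
2. Compute $J=\{a\in V:R_a(x_I)>R_I^*\}$ by Lemma 4.3.
3. If $J=\emptyset$, return $x_I$. If $|J|>\lceil\sqrt n\rceil$, abandon the trial and start a new one. Otherwise replace $I$ by $I\cup J$.

Write $R^*=R_V^*$ and $x^*=x_V$. A returned vertex satisfies $R(x_I)=R_I^*\le R^*$, so it is optimal.

*A trial has at most four rounds.* The sets $\{x:R_a(x)<R^*\}$ have no common vertex, and each is empty or a subtree. Pairwise intersecting subtrees of a tree have a common vertex. Hence there is a set $C$ of at most two clients with $R_C^*=R^*$. If $x^*$ is not the root, its parent $x'$ is not optimal, and we add to $C$ a client $b$ with $R_b(x')>R^*$.

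Suppose that $J\cap C=\emptyset$ in some round. Then $R_I^*\ge R_C(x_I)\ge R^*$, so $R_I^*=R^*$ and $x^*$ minimizes $R_I$. If $x_I\ne x^*$, then $x'$ lies on $P[x_I,x^*]$. Both ends of this path have $R_b\le R^*$, which contradicts Lemma 2.2. Hence $x_I=x^*$ and $J=\emptyset$. Every round that does not end the trial therefore adds a new member of $C$ to $I$, and $|C|\le3$.

It follows that $|I|=O(\sqrt n\log n)$ throughout. A trial takes $O(\sqrt n\log^4n+n\log^2n)=O(n\log^2n)$ time.

*A trial is abandoned with probability at most $1/2$.* For each $x$ fix a set $V_x$ of $\lceil\sqrt n\rceil$ clients with the largest values $R_a(x)$. The initial sample misses $V_x$ with probability at most $1/(2n)$. So with probability at least $1/2$ it meets all $n$ of these sets. In that event $J\subseteq V_{x_I}$ in every round, and the trial is not abandoned. The expected number of trials is thus at most two.

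For the chosen vertex $x$, a further $n$ applications of Lemma 4.3 give $a$ and $q$ with $R(x)=G_a(x,q)$, together with optimal values of $t$ and $D$. The proofs of Corollary 3.5 and Lemmas 3.4 and 3.2 then give a worst case scenario in $O(n)$ time. The space is dominated by Lemma 4.1. □

## 5 A lower bound

We use the following theorem of Ben-Or (1983): a subset of $\mathbb R^M$ accepted by an algebraic computation tree of height $\tau$ has at most $2^{O(\tau+M)}$ connected components.

**Theorem 5.1** *In the algebraic computation tree model, finding a robust vertex centdian requires $\Omega(n\log n)$ operations, even if $u=w$ and only one edge is uncertain. The same bound holds for the expected time of randomized algorithms that are always correct.*

**Proof** Let $M\ge1$, $\eta=1/(8M)$ and $\Gamma=\{1+j/M:0\le j\le M\}$. Given $\theta\in[1,2]^M$, form two lists:

* $\Gamma_x$ consists of $\Gamma$ and $M$ copies of each of $1+\eta$ and $2-\eta$;
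* $\Gamma_y$ consists of $\Gamma$ and the numbers $\theta_i$ and $3-\theta_i$ for $1\le i\le M$.

Join two vertices $x,y$ of weight zero by an edge of length $D\in[1,2]$. For each entry $p$ of $\Gamma_x$, attach to $x$ a leaf of weight $2p$ by an edge of length $(5-p^2)/(2p)$. Do the same for $\Gamma_y$ at $y$. This tree has $n=6M+4$ vertices and is built in $O(M)$ operations.

Each side of $xy$ has weight $9M+3$, so $f_m(x,s)=f_m(y,s)$ and $W\ge24$. All weights are at most $4$. Moving into a leaf along its edge of length $l>0$ raises $f_m$ by at least $16l$ and lowers $f_c$ by at most $4l$. Hence only $x$ and $y$ can be optimal, either in a scenario or for (1).

The weighted distance from a leaf with entry $p$ to its neighbor is $5-p^2\le4$. Its weighted distance to the other end of $xy$ is $D^2+5-(D-p)^2\ge5$. Writing $\operatorname{dist}$ for distance on the real line, we get

$$f(x,s)-f(y,s)=\operatorname{dist}(D,\Gamma_x)^2-\operatorname{dist}(D,\Gamma_y)^2. \tag{15}$$

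**Case 1.** Let $\theta\in\Gamma^M$. Then every entry of $\Gamma_y$ lies in $\Gamma$, so (15) is never positive and $R(x)=0$. Taking $D=1+\eta$ gives $R(y)\ge\eta^2$. Thus $x$ is the only robust vertex.

**Case 2.** Let some $\theta_i$ be the midpoint of two consecutive points of $\Gamma$. Every entry of $\Gamma_x$ is within $\eta$ of $\Gamma$, so taking $D=\theta_i$ gives $R(x)\ge9\eta^2$. For every $D$ we have

$$\operatorname{dist}(D,\Gamma_y)\le\operatorname{dist}(D,\Gamma)\le4\eta,\qquad 0\le\operatorname{dist}(D,\Gamma)-\operatorname{dist}(D,\Gamma_x)\le\eta .$$

So $R(y)\le8\eta^2$, and $y$ is the only robust vertex.

Given a correct algorithm, consider the set of $\theta\in[1,2]^M$ for which it returns $x$ within $\tau$ operations. By Ben-Or's theorem this set has at most $2^{O(\tau+M)}$ components. By Case 2, no component contains two points of $\Gamma^M$. By Case 1, the algorithm therefore finishes within $\tau$ operations on at most $2^{O(\tau+M)}$ of the $(M+1)^M$ points of $\Gamma^M$. Its average cost on $\Gamma^M$ is thus $\Omega(M\log M)$.

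For a randomized algorithm that is always correct, apply this to each fixed sequence of random choices and take the expectation. □

## 6 Conclusions

We solved the robust vertex centdian problem on trees with interval edge lengths and known non-negative weights in $O(n\log^3n)$ deterministic time and $O(n\log^2n)$ expected time. Worst case scenarios may need edge lengths inside the intervals, but two such edges always suffice. A logarithmic gap remains between the randomized bound and the $\Omega(n\log n)$ lower bound. We also leave open whether near-linear time is possible when the vertex weights are uncertain as well.

## References

- Alstrup, S., Holm, J., de Lichtenberg, K., & Thorup, M. (2005). Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, *1*(2), 243–264.
- Averbakh, I. (2003). Complexity of robust single facility location problems on networks with uncertain edge lengths. *Discrete Applied Mathematics*, *127*(3), 505–522.
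- Averbakh, I., & Berman, O. (2000). Algorithms for the robust 1-center problem on a tree. *European Journal of Operational Research*, *123*(2), 292–302.
- Bender, M. A., & Farach-Colton, M. (2000). The LCA problem revisited. In *LATIN 2000*, LNCS 1776 (pp. 88–94). Springer.
- Bender, M. A., & Farach-Colton, M. (2004). The level ancestor problem simplified. *Theoretical Computer Science*, *321*(1), 5–12.
- Ben-Or, M. (1983). Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing* (pp. 80–86).
- Brodal, G. S., Georgiadis, L., & Katriel, I. (2008). An $O(n\log n)$ version of the Averbakh–Berman algorithm for the robust median of a tree. *Operations Research Letters*, *36*(1), 14–18.
- Burkard, R. E., & Dollani, H. (2002). A note on the robust 1-center problem on trees. *Annals of Operations Research*, *110*, 69–82.
- Chazelle, B., & Guibas, L. J. (1986). Fractional cascading: I. A data structuring technique. *Algorithmica*, *1*, 133–162.
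- Chen, B., & Lin, C. S. (1998). Minmax-regret robust 1-median location on a tree. *Networks*, *31*, 93–103.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, *42*(2), 488–499.
- Conde, E. (2008). A note on the minmax regret centdian location on trees. *Operations Research Letters*, *36*(2), 271–275.
- Goldman, A. J. (1971). Optimal center location in simple networks. *Transportation Science*, *5*(2), 212–221.
- Halpern, J. (1976). The location of a center-median convex combination on an undirected tree. *Journal of Regional Science*, *16*(2), 237–245.
- Kariv, O., & Hakimi, S. L. (1979). An algorithmic approach to network location problems. I: The $p$-centers. *SIAM Journal on Applied Mathematics*, *37*(3), 513–538.
- Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, *4*(4), 414–424.
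- Seyyedi Ghomi, S., & Baroughi, F. (2024). Robust vertex centdian facility location problem on tree networks. *Annals of Operations Research*.
- Tamir, A., Pérez-Brito, D., & Moreno-Pérez, J. A. (1998). A polynomial algorithm for the $p$-centdian problem on a tree. *Networks*, *32*(4), 255–262.
- Yu, H.-I., Lin, T.-C., & Wang, B.-F. (2008). Improved algorithms for the minmax-regret 1-center and 1-median problems. *ACM Transactions on Algorithms*, *4*(3), Article 36.
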